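# Euclidean Range Search with Nonlinear Keys: The Sharp Exponent for the Number of One-Dimensional Searches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Euclidean range query on $N$ points can be filtered by intersecting $m$ one-dimensional range searches. The filter has *distortion* $D$ if, for every radius $r$, it keeps all points within distance $r$ of the query and none beyond $Dr$. Sperling, Jin, Rayvych, Li and Yi build such a filter from random projections, and their analysis gives $D=O(\ln N)$ with $m=O(\ln N)$. The best that linear projections can achieve is $D=\Theta(\sqrt{\ln N})$ for this $m$, and $m=N^{\Theta(1/D^2)}$ for a large fixed $D$. We show that nonlinear search keys do better. For every $\varepsilon>0$ and $D\ge D_0(\varepsilon)$,
$$m=O_\varepsilon\big(N^{(1+\varepsilon)/(2D^2\ln D)}\ln N\big)$$
searches suffice, with no false negatives. The exponent is optimal, including the constant $1/2$. In particular, $O(\ln N)$ searches achieve distortion $O(\sqrt{\ln N/\ln\ln N})$. Equivalently, we find the asymptotically sharp exponent of the dimension needed to embed $N$ Euclidean points into $\ell_\infty$ with large distortion.

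## 1. INTRODUCTION

We begin with the filtering problem and the guarantee known for it, and then summarize the improvement.

### 1.1 Range Search by One-Dimensional Filters

Motivated by near-duplicate detection in legal document review, Sperling et al. [17] study range search in a database $X\subset\mathbb R^d$ of $N$ points, with the radius chosen at query time. They sort $X$ along random directions $u_1,\dots,u_m$ and keep the points that are close to the query $q$ in every sorted list. Their main result (Corollary 2 and Theorem 3 for Gaussian directions, Theorem 5 for random signs) is that, with high probability,
$$\frac{|x-q|}{2\sqrt d}\le\max_k|\langle x-q,u_k\rangle|\le\frac{\tau_0|x-q|}{\sqrt d}.$$
Here $\tau_0$ is logarithmic in the number of points in range and in the inverse failure probability. Covering every point and every radius takes $m=O(\ln N)$ and leaves a ratio of $O(\ln N)$ between the two sides.

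A sorted list does not require linearity. Call any 1-Lipschitz function $f:\mathbb R^d\to\mathbb R$ a *key*. The test $|f(x)-f(q)|\le r$ never rejects a point within distance $r$ of $q$. We therefore ask how many keys are needed to ensure
$$\frac{|x-q|}{D}\le\max_k|f_k(x)-f_k(q)|\le|x-q|\qquad\text{for all }x\in X.\tag{1}$$

### 1.2 Nonlinear Keys

The table compares our result with what projections can achieve.

| Keys | Distortion with $m=O(\ln N)$ | Number of keys for large fixed $D$ |
|---|---|---|
| Random projections, as analyzed in [17] | $O(\ln N)$ | not given |
| Best linear keys | $\Theta(\sqrt{\ln N})$ | $N^{\Theta(1/D^2)}$ |
| This paper | $O(\sqrt{\ln N/\ln\ln N})$ | $N^{(1/2+o_D(1))/(D^2\ln D)}$, optimal |

The bounds do not depend on $d$ or on the ratio of the largest to the smallest distance in $X$.

The hard instance is a net of a sphere with mesh somewhat below $1/D$, whose dimension is about $\ln N/\ln D$. Our construction makes every database behave as if it had this dimension. We modify a Gaussian projection at a scale $\sigma$ so that its mean squared gradient at a data point, integrated against $d\sigma/\sigma$, is at most about $\ln N$. For a given pair of points, the usable values of $\ln\sigma$ fill an interval of length nearly $\ln D$. A random choice among them gives a mean squared gradient of about $\ln N/\ln D$.

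Section 2 places the result among earlier work. Section 3 gives the algorithms and their guarantees, Section 4 the lower bounds, and Section 5 the remaining questions. The longer proofs are in the appendix.

## 2. RELATED WORK

**Random projection.** Standard Gaussian tail estimates sharpen the analysis of [17]. They give $m=O(N^{O(1/D^2)}\ln N)$ for $D\ge2$, and hence distortion $O(\sqrt{\ln N})$ with $O(\ln N)$ projections. This folklore tradeoff is the best earlier one that we know for large $D$. For near-isometric embeddings into $\ell_2$, Larsen and Nelson [8] showed that nonlinear maps cannot improve on random projection, over almost the whole range of parameters. Our result shows that $\ell_\infty$ behaves differently. Near neighbor structures without false negatives, such as Wei's [19], address query time at a fixed radius and do not provide (1).

**Embeddings into $\ell_\infty$.** Every $N$-point metric embeds with distortion $2t-1$ in dimension $O(tN^{1/t}\ln N)$ [11], and with distortion $O(\ln N)$ in dimension $O(\ln N)$ [1]. Filtser, Gottlieb and Krauthgamer [5, Theorem 3.2] showed that Euclidean sets can require $\Omega(N)$ coordinates when $D<\sqrt2$. Lower bounds from concentration of measure appear in [15] and [10], and Theorem 4 follows that method. The Hamming cube with its $\ell_1$ metric needs $N^{\Omega(1/D^2)}$ coordinates [10, Proposition 4.2], so our gain of $\ln D$ is impossible for subsets of $\ell_1$.

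**Random zero sets.** The closest nonlinear constructions descend from the rounding method of Arora, Rao and Vazirani [2]. Chang, Naor and Ren [3, Theorem 3] separate pairs at one given scale, with a probability controlled by the local growth of a measure. Their theorem covers many non-Euclidean metrics. Bounding the growth by $N$, it separates a pair by a $1/D$ fraction of its distance with probability $N^{-O(1/D^2)}$. The idea of sharing a budget of $\ln N$ among scales is familiar from measured descent [7].

**Analytic tools.** Our gradient identity is a case of Verdú's formula for mismatched estimation [18], which extends the I-MMSE relation [6]. Zadik [20] recently used the latter to study Gaussian processes. We also use regularization by quadratic infimal convolution [9], McShane's extension formula [13], sinusoids with random phases as in [14], and the nearest-terminal argument of [4].

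## 3. NONLINEAR KEYS FOR HIGH DIMENSIONAL RANGE SEARCH

Let $X\subset\mathbb R^d$ have $N\ge2$ points. Write $M(N,D)$ for the least $m$ such that every Euclidean set $X$ of at most $N$ points has $m$ keys satisfying (1) for all $q\in X$. Real Lipschitz functions extend to all of $\mathbb R^d$ [13], so $M(N,D)$ is also the worst-case dimension for embedding such a set into $\ell_\infty$ with distortion $D$.

Given any $H:X\to\mathbb R$ and $\Lambda>0$, the formula
$$f(y)=\min_{z\in X}\{H(z)/\Lambda+|y-z|\}\tag{2}$$
defines a key, and $f\le H/\Lambda$ on $X$. All our keys have this form. The choice $H=0$ gives $f_0=\operatorname{dist}(\cdot,X)$.

**Algorithm 1: Range search with keys**

*Offline.* Draw independent random keys $f_1,\dots,f_m$. Store their values on $X$, and sort $X$ by each of them.

*Online.* Given $q$ and $r$, use bisection to find $\{x\in X:|f_k(x)-f_k(q)|\le r\}$ for $k=0,\dots,m$. Return the intersection.

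Recall is always perfect. When (1) holds, no returned point is farther than $Dr$ from $q$, whatever the radius. As a baseline, we take $H$ to be a Gaussian projection.

**THEOREM 1.** *For $D\ge\sqrt2$ we have $M(N,D)\le CN^{1/(D^2-1)}(\ln N)^{3/2}$, where $C$ is an absolute constant.*

Appendix A gives the short proof.

**Remark.** Together with [5], this identifies $\sqrt2$ as the threshold for a sublinear number of keys. The exponent still has order $1/D^2$. To lower its order we replace the projection by the following function.

Fix $\eta\in(0,1/100]$. For $\sigma>0$ and $y,g\in\mathbb R^d$, define
$$F_\sigma(y;g)=\sigma\ln\sum_{z\in X}\exp\Big(\frac{\langle g,z\rangle}{\sigma}-\frac{|z-y|^2}{2\sigma^2}\Big),$$
$$\widetilde F_\sigma(y;g)=\min_{u\in\mathbb R^d}\Big\{F_\sigma(u;g)+\frac{|u-y|^2}{2\eta\sigma}\Big\},\qquad P_\sigma(y;g)=\frac{\widetilde F_\sigma(y;g)-\widetilde F_\sigma(y;-g)}2 .$$
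We call $P_\sigma$ the *smoothed projection*. Its increments between distant data points are close to those of $\langle g,\cdot\rangle$, while its gradient is small at a typical scale.

Given $B\ge4\eta^{-4}$ and $D\ge B^4$, put
$$L=\ln\frac D{B^3},\qquad K=(1+2\eta)\sqrt{\frac{\ln N}{L}+\frac{D^2}{\eta^4}},\qquad \Lambda=(1+10\eta)K.\tag{3}$$

**Algorithm 2: Sampling one key**

1. Draw $\omega$ uniformly from $[0,1)$. For $j\in\mathbb Z$, set $s_j=D^{j+\omega}$ and $A_j=\eta^3K^2s_j$.
2. Let $J$ be the set of $j$ for which $[Ks_jD/(2B^2),\,2Ks_jD/B]$ contains a distance between two points of $X$.
3. For each $j\in J$, draw independently
   - $\sigma_j$ with $\ln(\sigma_j/s_j)$ uniform on $[0,L]$,
   - $g_j\sim\mathcal N(0,I_d)$,
   - $\varphi_j$ uniform on $[0,2\pi)$,
   - $\xi_j\in\{0,1\}$ with $\Pr(\xi_j=1)=\eta^2/8$.
4. Set $h_j(y)=\xi_jA_j\sin\big(P_{\sigma_j}(y;g_j)/A_j+\varphi_j\big)$ and $H=\sum_{j\in J}h_j$.
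5. Output the key (2).

The intervals in step 2 are disjoint, so $|J|\le N^2$. Evaluating $H$ on $X$ thus takes at most $2N^3$ smooth, strongly convex minimizations. We first give the guarantee for a single key.

**THEOREM 2.** *Let $x\in X$ and $q\in\mathbb R^d$ satisfy $\operatorname{dist}(q,X)<|q-x|/D$. The key $f$ of Algorithm 2 satisfies*
$$\Pr\Big[f(q)-f(x)\ge\frac{|q-x|}{D}\Big]\ \ge\ \beta:=\frac{\eta^4e^{-\eta^{-4}}}{300}\cdot\frac{\ln B}{\ln D}\cdot N^{-\frac{1+50\eta}{2D^2\ln(D/B^3)}}.$$

The proof occupies Appendix B. Independent repetition gives our main result.

**THEOREM 3.** *For every $\varepsilon\in(0,1)$ there are $D_0$ and $C_\varepsilon$ with the following property. Let $D\ge D_0$, $\delta\in(0,1)$ and*
$$m\ge C_\varepsilon\,N^{\frac{1+\varepsilon}{2D^2\ln D}}\ln\frac N\delta .$$
*Draw $f_1,\dots,f_m$ by Algorithm 2 with $\eta=\varepsilon/100$ and $B=D^\eta$, and include $f_0$.*

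*(a) For each fixed $q\in\mathbb R^d$, inequality (1) holds with probability at least $1-\delta$.*

*(b) With probability at least $1-\delta$, inequality (1) holds for all $q\in X$ simultaneously. On this event it also holds for all $q\in\mathbb R^d$, with $2D+1$ in place of $D$.*

*Proof.* Take $D_0=(4\eta^{-4})^{1/\eta}$, so that $B\ge4\eta^{-4}$ and $D\ge B^4$. Since $(1+50\eta)/(1-3\eta)\le1+\varepsilon$, we have $\beta\ge c_\varepsilon N^{-(1+\varepsilon)/(2D^2\ln D)}$ for some $c_\varepsilon>0$. Put $C_\varepsilon=2/c_\varepsilon$.

The upper bound in (1) always holds. If $\operatorname{dist}(q,X)\ge|q-x|/D$, then $f_0$ gives the lower bound. Otherwise Theorem 2 shows that it fails with probability at most $e^{-\beta m}\le\delta/N^2$. Union bounds give (a) and the first part of (b).

For arbitrary $q$, let $x^*$ be a nearest point of $X$, and let $T=\max_k|f_k(q)-f_k(x)|$. The key $f_0$ gives $|q-x^*|\le T$. Applying (1) to the query $x^*$ gives $|x^*-x|\le D(T+|q-x^*|)\le2DT$. Hence $|q-x|\le(2D+1)T$. □

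**Remark (scope).** Theorem 3 covers all radii at once and needs no estimate of the output size. The threshold $\tau_0$ of [17] uses such an estimate. For a single radius known to contain very few points, it can give a smaller ratio, at the price of possible false negatives.

**Remark (cost of a query).** We bound the number of searches and make no claim about total query time. If $q\in X$, as in the experiments of [17], its key values are already stored. For other queries, evaluating (2) directly takes a pass over $X$.

A $c$-approximate nearest neighbor $x^*$ of $q$ can replace that pass. Return nothing if $|q-x^*|>cr$, and otherwise search around $x^*$ with radius $r+|q-x^*|$. On the event in (b), this returns every point within $r$ of $q$ and none beyond $(D+c(D+1))r$.

## 4. LOWER BOUNDS

We assess the construction by two lower bounds, one for arbitrary keys and one for linear keys. We report no experiments.

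**THEOREM 4.** *For $N\ge2$, $D\ge1$ and $\eta\in(0,1/2)$,*
$$M(N,D)\ge\frac18\,N^{\frac{(1-2\eta)^2}{2D^2\ln(3D/\eta)}}.$$

**THEOREM 5.** *Let $n=\lfloor\log_8N\rfloor$ and $1\le D\le\sqrt n$. There is a set $X\subset\mathbb R^n$ of at most $N$ points such that any $m$ linear functions satisfying (1) for all $q\in X$ have $m\ge c\,n\,e^{n/(64D^2)}$. Here $c>0$ is absolute.*

These are proved in Appendices C and D. Theorem 5 allows the directions to depend on the data. Combining the upper and lower bounds gives the following.

**COROLLARY 6.**

*(a) Every $N$-point Euclidean set embeds into $\ell_\infty^{O(\ln N)}$ with distortion $O(\sqrt{\ln N/\ln\ln N})$. Linear maps into this dimension require distortion $\Omega(\sqrt{\ln N})$ in the worst case.*

*(b) For large fixed $D$, the lower and upper limits of $\ln M(N,D)/\ln N$ as $N\to\infty$ are both*
$$\frac1{2D^2\,(\ln D+O(\ln\ln D))}.$$

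*(c) Suppose $u=\ln N/\ln m\to\infty$ and $\ln m/\ln\ln N\to\infty$. Then the optimal worst-case distortion with $m$ keys is $(1+o(1))\sqrt{u/\ln u}$.*

*Proof.* For (a), take $D=\sqrt{\ln N/\ln\ln N}$ in Theorem 3, so that $2D^2\ln D=(1-o(1))\ln N$. Theorem 5 gives the statement about linear maps.

For (b), take $\eta=1/\ln D$ and $B=4\eta^{-4}$. Theorem 2 and a union bound give $M(N,D)\le\lceil3\beta^{-1}\ln N\rceil$. Theorem 4 with the same $\eta$ gives the lower bound.

For (c), let $D=\kappa\sqrt{u/\ln u}$ with $\kappa$ fixed. Then $N^{1/(2D^2\ln D)}=m^{\kappa^{-2}+o(1)}$ and $\ln N=m^{o(1)}$. Apply Theorem 3 when $\kappa>1$ and Theorem 4 when $\kappa<1$, with $\varepsilon$ and $\eta$ small. □

## 5. CONCLUSION

Nonlinear keys reduce the exponent of the number of one-dimensional searches by a factor of order $\ln D$, and the resulting leading constant is optimal as $D\to\infty$. Our constants $D_0$ and $C_\varepsilon$ are very large, so the result is asymptotic.

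Three questions remain. The exact exponent for a fixed $D>\sqrt2$ is not determined here. With $O(\ln N)$ keys, Theorem 4 gives only $D=\Omega(\sqrt{\ln N}/\ln\ln N)$, which is a factor $\sqrt{\ln\ln N}$ below Corollary 6(a). Finally, it would be useful to have equally good keys that can be evaluated quickly at new queries.

## APPENDIX

### A: Proof of Theorem 1

Put $\theta=\sqrt{2\ln(eN)/(D^2-1)}$. Use (2) with $\Lambda=D\theta$ and $H(z)=\langle g,z\rangle$, where $g\sim\mathcal N(0,I_d)$. Fix distinct $q,x\in X$ and let $v=(q-x)/|q-x|$.

The variable $s=\langle g,v\rangle$ lies in $[\theta,\sqrt{\theta^2+2}]$ with probability at least $ce^{-\theta^2/2}/(1+\theta)$. Condition on such a value. Then $\Lambda^2-s^2\ge2\ln N$.

Write a unit vector as $u=av+bv'$, with $v'\perp v$ a unit vector and $b\ge0$. By Cauchy–Schwarz, $\langle g,u\rangle>\Lambda$ forces $b>0$ and $\langle g,v'\rangle>\sqrt{\Lambda^2-s^2}$. This has probability at most $1/(2N)$. So with conditional probability at least $1/2$, every $z\in X$ satisfies $\langle g,q-z\rangle\le\Lambda|q-z|$. In that case $f(q)\ge\langle g,q\rangle/\Lambda$, and
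$$f(q)-f(x)\ge s|q-x|/\Lambda\ge|q-x|/D.$$

One key thus succeeds for a given pair with probability at least $c'N^{-1/(D^2-1)}/\sqrt{\ln N}$. Independent repetition and a union bound over pairs finish the proof. □

### B: Proof of Theorem 2

We first establish the properties of the smoothed projection.

**LEMMA 7.** *The function $P_\sigma$ is smooth, and there is a function $\Gamma_\sigma(y;g)\ge0$, continuous in $(\sigma,y,g)$, with the following properties.*

*(i) $|\nabla_yP_\sigma|\le\Gamma_\sigma$, and $\nabla_yP_\sigma$ is $1/(\eta\sigma)$-Lipschitz in $y$.*

*(ii) The remainder $R_\sigma(y;g)=P_\sigma(y;g)-\langle g,y\rangle$ is odd in $g$, and $|\nabla_gR_\sigma|\le\sigma\Gamma_\sigma$.*

*(iii) $\Gamma_\sigma$ is $(1/\eta)$-Lipschitz in $g$.*

*(iv) For $g\sim\mathcal N(0,I_d)$, every $y\in\mathbb R^d$ and every $s>0$,*
$$\int_s^\infty\mathbb E\,\Gamma_\sigma(y;g)^2\,\frac{d\sigma}\sigma\le\frac1{(1-\eta)^2}\Big(\ln N+\frac{\operatorname{dist}(y,X)^2}{2s^2}\Big).$$

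*Proof.* The function
$$V(w)=\sigma\ln\sum_{z\in X}\exp\Big(\frac{\langle w,z\rangle}{\sigma^2}-\frac{|z|^2}{2\sigma^2}\Big)$$
is smooth and convex, and $F_\sigma(y;g)=V(y+\sigma g)-|y|^2/(2\sigma)$. Therefore
$$G(y;g):=\nabla_yF_\sigma=\nabla V(y+\sigma g)-y/\sigma,\qquad\nabla_gF_\sigma=y+\sigma G(y;g).$$

The objective defining $\widetilde F_\sigma$ has Hessian at least $(\eta^{-1}-1)\sigma^{-1}I$. Its minimizer $u$ is unique, and is smooth in $(\sigma,y,g)$ by the implicit function theorem. Put $p=p(y;g)=(y-u)/(\eta\sigma)$. Stationarity says that $p=G(u;g)$, that is,
$$\nabla V(y+\sigma g-\eta\sigma p)=(1-\eta)p+y/\sigma.\tag{4}$$
Differentiating the minimum value gives
$$\nabla_y\widetilde F_\sigma=p,\qquad\nabla_g\widetilde F_\sigma=u+\sigma p=y+(1-\eta)\sigma p.\tag{5}$$

For two inputs $(y,g)$ and $(y',g')$, set $a=(y-y')/\sigma$, $b=g-g'$ and $c=p(y;g)-p(y';g')$. Monotonicity of $\nabla V$ and (4) yield
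$$\langle(1-\eta)c+a,\ a+b-\eta c\rangle\ge0.$$
If $a=0$, this gives $|c|\le|b|/\eta$. If $b=0$, it gives $\eta(1-\eta)|c|^2\le(1-2\eta)|a||c|+|a|^2$. The latter factors as
$$(\eta|c|-|a|)\big((1-\eta)|c|+|a|\big)\le0,$$
so $|c|\le|a|/\eta$. Thus $p$ is $(1/\eta)$-Lipschitz in $g$ and $1/(\eta\sigma)$-Lipschitz in $y$.

Define
$$\Gamma_\sigma(y;g)^2=\tfrac12\big(|p(y;g)|^2+|p(y;-g)|^2\big).$$
By (5),
$$\nabla_yP_\sigma=\tfrac12\big(p(y;g)-p(y;-g)\big),\qquad\nabla_gR_\sigma=\tfrac{(1-\eta)\sigma}2\big(p(y;g)+p(y;-g)\big).$$
Properties (i)–(iii) follow.

For (iv), apply monotonicity between $y+\sigma g$ and the point in (4). This gives $\langle G(y;g)-(1-\eta)p,\,p\rangle\ge0$, and hence
$$(1-\eta)|p(y;g)|\le|G(y;g)|.\tag{6}$$
Let $w_z=(z-y)/\sigma$, and let $\mu_z$ be the probability weights proportional to $\exp(\langle g,w_z\rangle-|w_z|^2/2)$. Then $G=\sum_z\mu_zw_z$. Consider
$$\Phi(\sigma)=-\mathbb E\ln\Big(\frac1N\sum_{z\in X}e^{\langle g,w_z\rangle-|w_z|^2/2}\Big).$$
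Jensen's inequality gives $\Phi\ge0$. Keeping only the term of a nearest point gives $\Phi(s)\le\ln N+\operatorname{dist}(y,X)^2/(2s^2)$.

We may differentiate under the expectation, because the derivative is $O(1+|g|)$ locally uniformly in $\sigma$. Since $\sigma\partial_\sigma w_z=-w_z$,
$$\sigma\Phi'(\sigma)=\mathbb E\Big[\langle g,G\rangle-\sum_z\mu_z|w_z|^2\Big].$$
Gaussian integration by parts gives
$$\mathbb E\langle g,G\rangle=\mathbb E\operatorname{div}_gG=\mathbb E\Big[\sum_z\mu_z|w_z|^2-|G|^2\Big].$$
So $\sigma\Phi'(\sigma)=-\mathbb E|G|^2$, and $\int_s^\infty\mathbb E|G|^2\,d\sigma/\sigma\le\Phi(s)$. Together with (6) and the symmetry of $g$, this proves (iv). □

We now prove the theorem. Put
$$\rho=|q-x|,\qquad v=\frac{q-x}\rho,\qquad\theta=\frac{\Lambda}{(1-4\eta)D}.$$
By (3),
$$\eta^{-2}\le K/D\le\theta\le2K/D.\tag{7}$$

**Step 1: choosing the scale.** With probability $\ln B/\ln D$ over $\omega$, some integer $j$ satisfies
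$$Ks_jD/B^2\le\rho\le Ks_jD/B.\tag{8}$$
Fix such $\omega$ and $j$. A point of $X$ nearest to $q$ is at distance between $\rho/2$ and $2\rho$ from $x$, so $j\in J$.

For $y\in\{q,x\}$ we have $\operatorname{dist}(y,X)\le\rho/D\le Ks_j/B$. The variables $\sigma_i$ with $i\ge j$ have density $1/(L\sigma)$ on disjoint subintervals of $[s_j,\infty)$. Lemma 7(iv) therefore gives
$$\sum_{i\in J,\ i\ge j}\mathbb E\,\Gamma_{\sigma_i}(y;g_i)^2\le\frac{K^2}{(1-\eta)^2}\Big(\frac1{(1+2\eta)^2}+\frac1{2B^2L}\Big)\le K^2.\tag{9}$$
The last inequality uses $(1+2\eta)^{-2}\le1-3\eta$ and $1/(2B^2L)\le\eta$.

Write $H=H_<+h_j+H_>$, where $H_<$ and $H_>$ collect the indices below and above $j$. Given $\omega$, these three parts are independent.

**Step 2: the scale $j$.** We claim that, with probability at least $\frac{\eta^4}{32\pi}e^{-(1+2\eta)\theta^2/2}$,
$$h_j(q)-h_j(x)\ge(1-3\eta)\theta\rho,\qquad|h_j(z)-h_j(q)|\le(1+3\eta)K|z-q|\quad\text{for all }z.\tag{10}$$

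Let $\bar\sigma=s_jD/B^3$, the largest possible value of $\sigma_j$. By (8), $\bar\sigma K\le\rho/B$. Let $\mathcal E$ be the set of pairs $(\sigma,g)$ satisfying the five conditions
$$\Gamma_\sigma(q;g)\le(1+\eta)K,\qquad\Gamma_\sigma(x;g)\le K/\eta,\qquad|\langle g,v\rangle|\le1/\eta,$$
$$|R_\sigma(q;g)|\le\bar\sigma K/\eta,\qquad|R_\sigma(x;g)|\le\bar\sigma K/\eta.$$

Give $(\sigma,g)$ the law of $(\sigma_j,g_j)$. For each $\sigma$, the remainder is odd in $g$ and so has mean zero. The Gaussian Poincaré inequality $\operatorname{Var}\psi(g)\le\mathbb E|\nabla\psi(g)|^2$, with Lemma 7(ii) and (9), gives $\mathbb E R_\sigma(y;g)^2\le\bar\sigma^2K^2$ for $y\in\{q,x\}$.

Now apply Markov's inequality to the squares. The first condition holds with probability at least $1-(1+\eta)^{-2}\ge\eta$. Each of the other four fails with probability at most $\eta^2$. Hence $\Pr(\mathcal E)\ge\eta-4\eta^2\ge\eta/2$.

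Translating the Gaussian density, and using $\theta/\eta\le\eta\theta^2$, we get
$$\Pr\big[(\sigma_j,g_j-\theta v)\in\mathcal E\big]=\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{-\theta\langle g,v\rangle-\theta^2/2}\big]\ge\frac\eta2e^{-(1+2\eta)\theta^2/2}.$$
Suppose this event occurs, and write $\sigma=\sigma_j$ and $g_j=g+\theta v$.

By (7), $\theta/\eta\le2K/(\eta D)\le\eta K$. Lemma 7(iii) then shows that $\Gamma_\sigma(q;\cdot)\le(1+2\eta)K$ and $\Gamma_\sigma(x;\cdot)\le2K/\eta$ on the segment from $g$ to $g_j$. Integrating Lemma 7(ii) along this segment gives, for $y\in\{q,x\}$,
$$|R_\sigma(y;g_j)|\le\frac{(1+2\theta)\bar\sigma K}\eta\le\frac{3\theta\rho}{\eta B}\le\frac{\eta\theta\rho}2.$$
Also $\langle g_j,q-x\rangle=\rho(\theta+\langle g,v\rangle)$ and $|\langle g,v\rangle|\le\eta\theta$. So the gap $\gamma=P_\sigma(q;g_j)-P_\sigma(x;g_j)$ satisfies
$$(1-2\eta)\theta\rho\le\gamma\le2\theta\rho\le4K^2s_j/B\le\eta A_j.$$

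With conditional probability $\frac{\eta^2}8\cdot\frac\eta{2\pi}$, we have $\xi_j=1$ and $P_\sigma(x;g_j)/A_j+\varphi_j\in[0,\eta]$ modulo $2\pi$. In that case
$$h_j(q)-h_j(x)\ge\gamma\cos2\eta\ge(1-3\eta)\theta\rho.$$

For the second part of (10), let $t=|z-q|$. Lemma 7(i) and $\sigma\ge s_j$ give
$$|h_j(z)-h_j(q)|\le\min\Big\{2A_j,\ (1+2\eta)Kt+\frac{t^2}{2\eta s_j}\Big\}.$$
If $t\le2\eta^2Ks_j$, the second entry is at most $(1+3\eta)Kt$. Otherwise the first is at most $\eta Kt$. This proves the claim.

**Step 3: larger scales.** We claim that, with probability at least $3/8$,
$$H_>(q)\ge H_>(x),\qquad|H_>(z)-H_>(q)|\le7\eta K|z-q|\quad\text{for all }z.\tag{11}$$

In this step $i$ ranges over the elements of $J$ greater than $j$. Put $a_i=\xi_i\Gamma_{\sigma_i}(q;g_i)$ and $b_i=\nabla h_i(q)$. The vectors $b_i$ are independent, and they have mean zero because the phases are uniform. Moreover $|b_i|\le a_i$, and (9) gives $\sum_i\mathbb Ea_i^2\le\eta^2K^2/8$.

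By Markov's inequality and Kolmogorov's maximal inequality for independent centered vectors, the event
$$\mathcal F=\Big\{\max_ia_i\le\eta K,\quad\max_k\Big|\sum_{i\ge k}b_i\Big|\le\eta K\Big\}$$
has probability at least $1-\frac18-\frac18=\frac34$. Adding $\pi$ to every $\varphi_i$ preserves both the distribution and $\mathcal F$, and it changes the sign of $H_>$. So $\mathcal F$ and $H_>(q)\ge H_>(x)$ hold together with probability at least $3/8$.

Assume $\mathcal F$, and let $t=|z-q|$. Put $t_i=\eta^2Ks_i$, so that $A_i=\eta Kt_i$. Successive $t_i$ differ by a factor of at least $D\ge2$.

The indices with $t_i\le t$ contribute at most $\sum2A_i\le4\eta Kt$ to $|H_>(z)-H_>(q)|$. For an index with $t_i>t$, first linearize $P_{\sigma_i}$ using Lemma 7(i), and then linearize the sine. This gives
$$|h_i(z)-h_i(q)-\langle b_i,z-q\rangle|\le\frac{t^2}{2\eta s_i}+\frac{a_i^2t^2}{2A_i}\le\frac{\eta Kt^2}{t_i}.$$
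These errors sum to at most $2\eta Kt$. The corresponding linear terms sum to at most $\eta Kt$ in absolute value, by $\mathcal F$. This proves (11).

**Step 4: smaller scales.** By (7) and (8), $\theta\rho\ge K^2s_j/B^2$. Hence, for every $z$ and every outcome,
$$|H_<(z)-H_<(x)|\le2\sum_{i<j}A_i\le\frac{4\eta^3K^2s_j}D\le\eta\theta\rho.\tag{12}$$

**Step 5: conclusion.** Suppose (10) and (11) hold. Since $\Lambda=(1+10\eta)K$, these and (12) give, for every $z\in X$,
$$H(z)+\Lambda|z-q|\ \ge\ H_<(z)+h_j(q)+H_>(q)\ \ge\ H(x)+(1-4\eta)\theta\rho\ =\ H(x)+\frac{\Lambda\rho}D.$$
Dividing by $\Lambda$ and minimizing over $z$ gives $f(q)\ge H(x)/\Lambda+\rho/D\ge f(x)+\rho/D$.

By Steps 1–3, this happens with probability at least
$$\frac{\ln B}{\ln D}\cdot\frac{3\eta^4}{256\pi}\,e^{-(1+2\eta)\theta^2/2}.$$
Finally, for $\eta\le1/100$,
$$(1+2\eta)^3(1+10\eta)^2(1-4\eta)^{-2}\le e^{35\eta}\le1+50\eta.$$
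By (3), it follows that
$$\frac{(1+2\eta)\theta^2}2\le\frac{(1+50\eta)\ln N}{2D^2L}+\eta^{-4}.$$
Since $256\pi/3<300$, the probability is at least $\beta$. □

### C: Proof of Theorem 4

We use Lévy's lemma [12, Section 14.3]. It states that a 1-Lipschitz function on $S^{n-1}$ exceeds its median by more than $t\in[0,1]$ on a set of normalized measure at most $2e^{-nt^2/2}$.

Put $a=\eta/D$, $t=(1-2\eta)/D$ and $n=\lfloor\ln N/\ln(3/a)\rfloor$. It suffices to prove $M(N,D)\ge\frac14e^{nt^2/2}$, because rounding $n$ down loses a factor of at most $e^{1/2}<2$. This bound is trivial for $n\le1$, so assume $n\ge2$.

Let $X$ be an $a$-net of $S^{n-1}$ with at most $(3/a)^n\le N$ points. Suppose keys $f_1,\dots,f_m$ satisfy (1) for all $q\in X$. Given $u\in S^{n-1}$, apply (1) to net points within distance $a$ of $u$ and $-u$. For some $k$,
$$|f_k(u)-f_k(-u)|\ge\frac{2-2a}D-2a\ge2t.$$

The functions $\psi_k(u)=(f_k(u)-f_k(-u))/2$ are 1-Lipschitz and odd, so they have median zero. The sets $\{|\psi_k|\ge t\}$ cover the sphere, and each has measure at most $4e^{-nt^2/2}$. Therefore $m\ge\frac14e^{nt^2/2}$. □

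### D: Proof of Theorem 5

The argument is the entropy method of discrepancy theory, which goes back to [16]. Let $X$ consist of the origin, the cube $\{\pm1\}^n$, and a $\frac12$-net of $S^{n-1}$ with at most $5^n$ points. Then $|X|\le8^n\le N$.

Suppose the functions $\langle u_k,\cdot\rangle$, $1\le k\le m$, satisfy (1) for all $q\in X$. The upper bound in (1), applied to the origin and the net, gives $|u_k|\le2$.

Let $x$ be uniform on the cube, and put
$$t=\sqrt n/D\ge1,\qquad Y_k=\big\lfloor\langle u_k,x\rangle/t+\tfrac12\big\rfloor.$$
By (1), two cube points with the same vector $Y=(Y_1,\dots,Y_m)$ are at distance less than $Dt=\sqrt n$. They therefore differ in fewer than $n/4$ coordinates. A Hamming ball of radius $n/4$ has at most $2^{0.82n}$ points, so the entropy of $Y$ is at least $0.18\,n\ln2\ge n/10$ nats.

For $i\ne0$, Hoeffding's inequality gives $p_i:=\Pr(Y_k=i)\le e^{-i^2t^2/32}$. We have $-p_i\ln p_i\le\sqrt{p_i}$ and $-p_0\ln p_0\le\sum_{i\ne0}p_i$. The entropy of $Y_k$ is thus at most
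$$4\sum_{i\ge1}e^{-i^2t^2/64}\le Ce^{-t^2/64}.$$
Subadditivity of entropy gives $n/10\le Cm\,e^{-n/(64D^2)}$, as required. □
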